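# Worst-Case Convergence Speed of the Fusion-Center Diffusion LMS and NLMS Algorithms for Cyclostationary White Inputs: Tight Bounds in the Long-Filter Independence Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

For white inputs of constant power, the independence model predicts that a long filter with a fusion center and $M$ nodes converges $M$ times faster than with one node. This paper determines how much of that gain survives when the nodal powers vary periodically within a dynamic range $D$. In the same model, as the filter length tends to infinity, the worst-case speedup is within absolute constant factors of
$$\frac MD+\frac{\ln(2M)\,\ln(2M\ln(eD))}{\ln(2MD)}.$$
Diffusion NLMS with equal weights and a constant step-size attains this order. No deterministic schedule of nodal step-sizes and weights exceeds it, even if the powers are known in advance. A two-level pulsed power with $D\ge M$ already makes the speedup logarithmic in $M$. In the same setting, tap-dependent step-sizes computed from the powers restore the factor $M$. Both kinds of loss are also proved without the independence assumption in two special cases: small step-sizes with symmetric inputs, and the transient under isolated binary pulses.

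**KEYWORDS:**

Adaptive Filters, Diffusion Algorithms, Cyclostationary Inputs, Convergence Rate, Lower Bounds

## 1 INTRODUCTION

Cooperation in an adaptive network [2, 3] reduces gradient noise and permits larger step-sizes. Eweda, Bershad and Bermudez [1] quantified this effect for the diffusion LMS and NLMS algorithms with a fusion center (FC-DLMS and FC-DNLMS). They used the Independence Theory (IT) to derive recursions for the mean square deviation (MSD) under cyclostationary white inputs. For slow power variations, their FC-DNLMS transient does not depend on the powers. Its best rate is then proportional to the number of nodes $M$ when the filter length $N$ is large [1, eqs. (71), (72)]. The question studied here is how far these two properties extend to other power variations.

Three lines of earlier work are close to this question. 1) Refs. [1, 4–6] give recursions that can be evaluated for a specified power variation. They do not determine the worst-case rate. 2) Refs. [7–9] analyze the speedup obtained by averaging $M$ stochastic gradients drawn from a fixed distribution. The speedup is linear up to a critical batch size, which is of order $N$ for white Gaussian data. The loss found below occurs with $M\ll N$. 3) Ref. [10] shows that a periodically varying communication graph can destroy linear speedup. Here the communication is perfect.

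Let the speed be the decay exponent of the MSD per $N$ iterations, so that constant power gives speed $M$ for long filters. Let $D$ bound the ratio of the largest to the smallest power of a node. The main result is that, in the model of [1] with $N\to\infty$, the best speed that can be guaranteed is within absolute constant factors of
$$F(M,D)=\frac MD+\frac{h\ln(2M)}{d},\qquad h=\ln(2M\ln(eD)),\quad d=\ln(2MD).\tag{1}$$
This holds for all $M\ge1$ and $D\ge1$. The upper bound covers every deterministic choice of time-varying nodal step-sizes and weights. The leading constant is also found. As $D\to\infty$ and then $M\to\infty$, the worst-case speed is asymptotic to $\ln M\,\ln\ln D/\ln D$. We know of no earlier worst-case bound of this kind.

The cause of the loss is the motion of a pulse along the delay line. Taps at the front of the pulse still have large errors. Their gradient noise, reduced only by a factor $M$, is deposited in the taps that the pulse is about to leave. One passage therefore reduces the MSD by a factor of about $M$, instead of $e^M$.

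Several tools are borrowed. The sums in Section 3.1 are cyclic sums of the type studied by Baston [11], and the comparison of neighboring block sums follows an idea of Sadov [12]. The gains of Section 5 are a diagonal form of the Kalman gain, and tap-dependent step-sizes appear, for example, in [13]. Section 6 uses standard averaging [14] and Butterweck's wave description of long filters [15].

Section 2 states the model. Section 3 derives the guaranteed speed of FC-DNLMS, and Section 4 proves the matching limits. Section 5 treats tap-dependent step-sizes. Section 6 gives the two results that do not use IT, and Section 7 concludes.

## 2 FORMULATION OF THE PROBLEM

### 2.1 Nodal Inputs and Algorithms

The input of node $j$ is $x_j(n)=\sqrt{p_j(n)}\,s_j(n)$. The $s_j$ are mutually independent i.i.d. sequences with fixed distributions, zero mean, unit variance and kurtosis $\psi_j\le\psi<\infty$. The *profile* $p_j$ is a deterministic periodic sequence with values in $[1,D]$. Its period is arbitrary and may depend on $N\ge2$. The regressor is $X_j(n)=[x_j(n),\dots,x_j(n-N+1)]^T$. Define
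$$S_j(n)=\sum_{i=1}^Np_j(n-i+1),\qquad w_{ji}(n)=\frac{p_j(n-i+1)}{S_j(n)}.\tag{2}$$
Then $\sum_iw_{ji}=1$ and $1/(ND)\le w_{ji}\le D/N$.

Only the transient is studied, so measurement noise and system increments are omitted. For both diffusion strategies of [1], the weight deviation at the fusion center obeys
$$P(n+1)=P(n)-\sum_{j=1}^Mc_j\mu_jX_j(n)X_j^T(n)P(n).\tag{3}$$
FC-DLMS uses constant weights $c_j$ and step-sizes $\mu_j$. FC-DNLMS uses $\mu_j=\xi/\|X_j(n)\|^2$, which is modeled in [1, eq. (63)] by $\mu_j=\xi/S_j(n)$. More generally, a *schedule* is any choice of deterministic real sequences $c_j(n)$ and $\mu_j(n)$.

### 2.2 MSD Model and Convergence Speed

Let $K_i(n)=E\{P_i^2(n)\}$ and $MSD(n)=\sum_iK_i(n)$. After rearrangement, the model [1, eqs. (25)–(28)] is
$$K_i(n+1)=\Big(1-\sum_ju_{ji}\Big)^2K_i+\sum_ju_{ji}^2V_{ji},\tag{4}$$
$$u_{ji}=c_j\mu_jS_jw_{ji},\qquad V_{ji}=(\psi_j-1)K_i+\sum_{r\ne i}\frac{w_{jr}}{w_{ji}}K_r.\tag{5}$$
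Omitted time arguments equal $n$. For a schedule, (4) is exact when regressors at different times are independent. Sections 3–5 concern (4) and make no further approximation. Noise and system increments only add nonnegative terms to (4), so the lower bounds on the MSD remain valid in their presence.

The *speed* is
$$R=\liminf_{n\to\infty}\;-\frac Nn\ln MSD(n).\tag{6}$$
Recursion (4) is linear with nonnegative coefficients. Hence all positive initial conditions give the same speed, and we take $K_i(0)=1$. For constant powers and $c_j=1/M$, FC-DNLMS has $R\to2\xi-\xi^2/M$ as $N\to\infty$. The maximum of this limit is $M$.

The worst case is measured by
$$R_-=\sup_{\xi}\,\liminf_{N\to\infty}\,\inf_{\rm profiles}R_\xi,\qquad R_+=\limsup_{N\to\infty}\,\inf_{\rm profiles}\,\sup_{\rm schedules}R,\tag{7}$$
where $R_\xi$ is the speed of FC-DNLMS with $c_j=1/M$. Thus $R_-$ is guaranteed to a designer who knows only $M$ and $D$, while $R_+$ limits a designer who knows the profiles. Clearly $R_-\le R_+$.

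## 3 GUARANTEED SPEED OF THE FC-DNLMS ALGORITHM

### 3.1 Excitation Received by a Tap

Fix a node, a tap $i$ and an integer $k\ge1$, and drop the node index. For any integer $t_0$, define the nested integer intervals
$$I_l=[\,t_0-l(N-i),\;t_0+l(i-1)\,],\qquad l\ge1.$$
They satisfy $N\le|I_l|\le lN$. Put $E_l=\sum_{t\in I_l}p(t)$, $E_0=0$ and $q_l=E_l/E_{l+1}$. Let $W$ be the sum of $w_i(n)$ over the times with $n-i+1\in I_k$.

When tap $i$ holds a sample with index in $I_l$, all samples of the regressor have indices in $I_{l+1}$. Hence $W\ge q_l$ for $0\le l\le k$, and
$$W\ge\sum_{l=1}^k\frac{E_l-E_{l-1}}{E_{l+1}}=\sum_{l=1}^kq_l(1-q_{l-1})\ge(1-W)\sum_{l=1}^kq_l.$$
Also $\prod_{l=1}^kq_l=E_1/E_{k+1}\ge1/((k+1)D)$ and $(k+1)^{1/k}\le2$. The arithmetic–geometric mean (AM–GM) inequality gives $\sum_lq_l\ge\frac k2D^{-1/k}$. Therefore, over any $kN$ consecutive iterations,
$$\sum_nw_{ji}(n)\ge W_k:=\frac{Q}{1+Q},\qquad Q=\frac k2D^{-1/k}.\tag{8}$$

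### 3.2 MSD Behavior

Take $c_j=1/M$ and $0<\xi<2M$. Then $u_{ji}=\xi w_{ji}/M$ and $\bar u_i:=\sum_ju_{ji}\le\xi D/N$. Write (4) as $K(n+1)=(\Delta+\Theta)K(n)$, where $\Delta$ is diagonal with entries $\Delta_r=(1-\bar u_r)^2$. The matrix $\Theta$ is nonnegative, and its $r$-th column sum is
$$\frac{\xi^2}{M^2}\sum_jw_{jr}\big[1+(\psi_j-2)w_{jr}\big]\le b\,(1-\Delta_r),\qquad b=\frac\xi M\,\frac{1+\psi D/N}{2-\xi D/N}.$$
Let $N$ be large enough that $\xi D\le N$ and $b\le1$. All column sums of $\Delta+\Theta$ are then at most one.

Start the recursion from the $r$-th unit vector, and let $\pi$ be the product of the successive values of $\Delta_r$. By induction, the state equals $\pi$ times that unit vector plus a nonnegative vector of sum at most $b(1-\pi)$. Suppose that every $w_{ji}$ sums to at least $W$ over any $\tau$ consecutive iterations. Then $\pi\le e^{-2\xi W}$ after $\tau$ iterations, and linearity gives
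$$MSD(n+\tau)\le\big[b+(1-b)e^{-2\xi W}\big]MSD(n).\tag{9}$$
Note that $b\to\xi/(2M)$ as $N\to\infty$. We apply (9) in three ways.

First, take $\xi=M$, $\tau=1$ and $W=1/(ND)$. This gives $R_-\ge M/D$.

Second, take $\tau=kN$ with $k=\lceil4d/h\rceil$. Since $h\le d$, we have $k\le5d/h$. The inequalities $h\le(4/e)e^{h/4}$ and $d\ge\ln2\cdot\ln(eD)$ give
$$Q\ge\frac{2d}he^{-h/4}\ge\frac e2\,d\,e^{-h/2}\ge\frac1{2\sqrt M},$$
so $W_k\ge1/(3\sqrt M)$. Choose $\xi=M^{3/4}$ and put $x=M^{1/4}$. The limiting factor in (9) is at most $\frac1{2x}+(1-\frac1{2x})e^{-2x/3}$. On $x\ge1$ this function is continuous, less than one and $O(1/x)$. Its negative logarithm is therefore at least a positive constant times $\ln(2M)$. Combining the first two choices,
$$R_-\ge C_1F(M,D)\tag{10}$$
for an absolute constant $C_1>0$.

Third, take $\xi=\frac12\ln(4M)$ and $k=\lceil(1+\delta)\ln D/\ln\ln D\rceil$ with $\delta>0$. Then $Q\to\infty$ and $W_k\to1$ as $D\to\infty$. Since $\delta$ is arbitrary,
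$$\liminf_{D\to\infty}\frac{\ln D}{\ln\ln D}\,R_-\ge\ln\frac{4M}{1+\ln(4M)}.\tag{11}$$

## 4 LIMITS FOR ARBITRARY STEP-SIZES AND NODE WEIGHTS

In this section all nodes have the same profile and the schedule is arbitrary. Put
$$m(n)=S(n)\sum_jc_j(n)\mu_j(n),\qquad u_i=mw_i.$$
The Cauchy–Schwarz inequality gives $\sum_ju_{ji}^2\ge u_i^2/M$. Since $\psi_j\ge1$, (4) implies
$$K_i(n+1)\ge(1-u_i)^2K_i+\frac{u_i}M\sum_{r\ne i}u_rK_r.\tag{12}$$
Only (12) is used below. It keeps every $K_i$ positive. If it holds with $m<0$, it also holds with $m=0$, so we may assume $m\ge0$.

Call a step *ordinary* if $\max_iu_i\le1/6$, and *large* otherwise. At a large step, $u_i\ge1/(6D)$ for all $i$. Let $\tilde m=m$ at ordinary steps and $\tilde m=0$ at large steps.

### 4.1 Reduction to Ordinary Steps

#### 4.1.1 The average step-size

We first show that convergence limits the average of $\tilde m$. Assume $N-1\ge36D^2M$. Put $y_i=w_iK_i/\sum_rw_rK_r$ and $\lambda_i=(1-y_i)/(My_i)$. Then (12) reads
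$$K_i(n+1)/K_i(n)\ge(1-u_i)^2+u_i^2\lambda_i.$$
At an ordinary step $(1-u_i)^2\ge e^{-3u_i}$, and
$$\ln\frac{K_i(n+1)}{K_i(n)}\ge-3u_i+\ln(1+u_i^2\lambda_i)\ge u_i-16My_i.\tag{13}$$
The last inequality is immediate if $y_i>1/2$ or $u_i^2\lambda_i>1$, because $4u_i\le2/3<\ln2$. In the remaining case,
$$\ln(1+u_i^2\lambda_i)\ge u_i^2\lambda_i/2\ge4u_i-8/\lambda_i\ge4u_i-16My_i.$$
Summing (13), an ordinary step changes $\sum_i\ln K_i$ by at least $m-16M$.

AM–GM applied to $1-y_i=\sum_{r\ne i}y_r$ gives $\prod_i(1-y_i)/y_i\ge(N-1)^N$. A large step therefore multiplies $\prod_iK_i$ by at least $[(N-1)/(36D^2M)]^N\ge1$. The sum $\sum_i\ln K_i$ starts at zero and is nonpositive when $MSD\le1$. Hence
$$MSD(n)\le1\quad\Longrightarrow\quad\sum_{t<n}\tilde m(t)\le16Mn.\tag{14}$$

#### 4.1.2 Runs of ordinary steps

For a parameter $\eta>0$, define
$$\hat K(n)=K(n)\exp\Big(\frac{3\eta}N\sum_{t<n}\tilde m(t)\Big).$$
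Then $\hat K$ also satisfies (12). At an ordinary step,
$$w_i(n)\le\eta/N\quad\Longrightarrow\quad\hat K_i(n+1)\ge\hat K_i(n).\tag{15}$$

A *run* is a sequence of consecutive ordinary steps. Suppose that, during every run of at most $\tau$ steps, $\min_i\hat K_i$ stays at least $\epsilon$ times its initial value, where $0<\epsilon\le1$. Suppose also that
$$(N-1)\,\epsilon\ge36D^2M.\tag{16}$$
By (12) and (16), a large step multiplies $\min_i\hat K_i$ by at least $1/\epsilon$. If $\ell$ large steps occur before time $n$, the other steps can be split into at most $n/\tau+\ell+1$ runs of length at most $\tau$. Hence $\min_i\hat K_i(n)\ge\epsilon^{n/\tau+1}$. With (14), this gives $MSD(n)\ge\epsilon^{n/\tau+1}e^{-48M\eta n/N}$ for every $n$. Thus
$$R\le\frac N\tau\ln\frac1\epsilon+48M\eta.\tag{17}$$
If all steps are ordinary and $m\le2M$, the conclusion of (14) is trivial and (17) holds without (16).

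When studying a run that starts at $n_0$, we replace the earlier history by $m=0$ and $\hat K=\hat K(n_0)$. This preserves (12) and (15).

### 4.2 Passage of a Pulse

Let the profile have period at least $N$. Suppose that each period contains a *pulse* of $L$ consecutive samples of equal power, with $M+3\le L<N$. A tap *enters* at time $r$ if it then holds the first sample of a pulse. It holds pulse samples during steps $r,\dots,r+L-1$. Let $v_r(t)$ be its value of $\hat K$ at time $t$. All taps holding pulse samples have the same $u_i$, denoted by $u$.

Let $t_0<t_1\le t_0+L$. Assume that, at every time $r$ with $t_0-L<r<t_1$, the step is ordinary and a tap enters with $v_r(r)\ge\kappa$. We shall prove that
$$v_{t_0}(t_1)\ge\kappa/\Gamma,\qquad\Gamma:=136M\ln(2M+3).\tag{18}$$
Normalize to $\kappa=1$ and $t_0=0$. For $0\le t<t_1$, let $Z(t)$ be the sum of $v_r(t)$ over $t-L<r\le t$, $r\ne0$. By (12),
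$$v_0(t+1)\ge(1-2u)v_0(t)+u^2Z(t)/M.\tag{19}$$

#### 4.2.1 The error under the pulse

Consider $\ell\ge1$ taps that hold pulse samples during a step. By (12), the step multiplies the sum of their values by at least
$$(1-u)^2+\frac{u^2(\ell-1)}M\ge\frac{\ell-1}{M+\ell-1}.\tag{20}$$
Fix $t$. Starting at time $t-L+1$, collect the taps as they enter, omitting the one that enters at time $0$. Let $\ell$ be the current number of collected taps. Each new tap adds at least one to their sum.

Before the omission, (20) and induction show that the sum is at least $(M+\ell-1)/(M+1)$. At the omission it is at least $(\ell-1)/(M+1)$. The latter bound persists afterwards, because $(\ell-1)^2/(M+\ell-1)\ge\ell-1-M$. At time $t$ we have $\ell=L-1$. Therefore
$$Z(t)\ge z_0:=\frac{L-2}{M+1}\ge1.\tag{21}$$

#### 4.2.2 The error left behind

Define $z(0)=z_0$ and $z(t+1)-z_0=(1-2u)(z(t)-z_0)+1$. By induction, $z(t)-z_0\le\sum_{0<r\le t}v_r(t)\le Z(t)$ for $t<t_1$. With (21), it follows for these $t$ that
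$$z(t)\le2Z(t),\qquad z(t+1)\ge(1-2u)(z(t)+1).\tag{22}$$
Since $L\ge4$, we also have $z_0\le z(t)\le z_0+L\le(2M+3)z_0$ for $t\le t_1$.

Put $\beta=1/\ln(2M+3)<1$ and
$$f(z)=\frac{\beta}{50M}\Big(\frac{z_0}z\Big)^\beta.$$
We claim that $v_0(t)\ge f(z(t))$ for $0\le t\le t_1$. This is true at $t=0$. Assume it at time $t$, and write $z=z(t)$ and $x=25u^2z/\beta$. Eqs. (19) and (22) give $v_0(t+1)\ge f(z)(1-2u)(1+x)$. By the second part of (22), the claim at $t+1$ follows from
$$(1+\beta)\ln(1-2u)+\ln(1+x)+\beta\ln(1+1/z)\ge0.\tag{23}$$
Because $u\le1/6$, the first term is at least $-5u\ge-5/6$. If $x\ge2$, the second term exceeds $5/6$. If $x<2$, the last two terms sum to at least $x/2+\beta/(2z)\ge\sqrt{x\beta/z}=5u$. This proves (23) and the claim. Finally, $f(z(t_1))\ge\beta/(50eM)\ge1/\Gamma$, which is (18).

### 4.3 Behavior for Pulsed Input Power

Consider the pulsed model [1, eq. (10)] with period $N$. Let the power be $D$ on $L=\alpha N$ consecutive samples and $1$ on the others. Then $S\ge LD$. Hence all taps have $w_i\le1/L$, and taps outside the pulse have $w_i\le\eta/N$ with $\eta=1/(\alpha D)$. Exactly one tap enters at each time.

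Consider a run of at most $\tau=N-L$ steps, with initial minimum $\kappa$. A tap that enters during the run has been outside the pulse since the run began. By (15), it enters with a value of at least $\kappa$. Eqs. (15) and (18) then show that every tap stays at least $\kappa/\Gamma$. Thus (17) applies with $\epsilon=1/\Gamma$. If $m\le2M$ and $L\ge12M$, all steps are ordinary. This proves the following result.

**Theorem 1.** *In the model (4), let all nodes have the above pulsed profile, with $12M\le L<N$. Every schedule with $m(n)\le2M$ for all $n$ satisfies*
$$R\le\frac{\ln\big(136M\ln(2M+3)\big)}{1-\alpha}+\frac{48M}{\alpha D}.\tag{24}$$
*If $N-1\ge36D^2M\Gamma$, then (24) holds for every schedule.*

The condition $m\le2M$ includes the whole stability range in [1, eq. (77)]. For example, take $M=100$, $N=4800$, $\alpha=1/4$ and $D=10^4$. Eq. (24) gives $R<17$ for such schedules. Gaussian inputs of constant power allow $R\approx99$.

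The leading term of (24) is sharp. For period $N$, (9) holds with $\tau=N$ and $W=1$. FC-DNLMS therefore attains at least $\ln[4M/(1+\ln 4M)]$ as $N\to\infty$. With $D=M$ and $\alpha\sim(\ln M)^{-1/2}$, both bounds are asymptotic to $\ln M$ as $M\to\infty$.

### 4.4 Behavior for Pulses Separated by Exponential Ramps

A larger dynamic range allows the pulses to be spaced further apart. Between them, exponential ramps keep the input energy near the ends of the filter.

Let $H\ge e^4$ and an integer $k\ge1$ satisfy $H^{k+1}\le D$. Put $J=\lceil\ln H\rceil$ and $L=\lfloor N/J^3\rfloor$. Take $N$ large, so that $L\ge M+3$ and $L-1\ge N/(2J^3)$. Define a profile of period $kN$ by
$$p(t)=\begin{cases}H^{k+1},&0\le t<L,\\ H^{k-2|t|/N},&\text{other }t\text{ with }|t|\le kN/2.\end{cases}\tag{25}$$
The ramp varies by at most a factor $H^2$ over $N$ samples, and the pulse exceeds the ramp by at most a factor $H^2$. Hence $w_r/w_i\ge H^{-4}$ at all times.

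#### 4.4.1 Excitation of the central taps

Let $\mathcal B$ be the central block of $(2J^2+3)L$ taps. Each of its taps has at least $N_0=\lfloor(N-|\mathcal B|)/2\rfloor$ taps on either side, and
$$2(N_0-2L)\ge N-(2J^2+8)L\ge(1-3/J)N.$$
Suppose that $i\in\mathcal B$ holds a sample $t$ outside the pulse, with $|t|\le kN/2$. If $|t|\le N_0-L$, the regressor contains the whole pulse, so $w_i\le1/(LH)$. Otherwise it contains the $L$ samples at distances $N_0-2L+1,\dots,N_0-L$ from $t$ toward zero. Each has power at least $H^{1-3/J}p(t)\ge e^{-3}Hp(t)$. In both cases,
$$w_i\le\eta/N,\qquad\eta=2e^3J^3/H.\tag{26}$$
If $i\in\mathcal B$ holds a pulse sample, the regressor contains the whole pulse and $w_i\le1/L$.

#### 4.4.2 MSD behavior

Consider a run of at most $\tau=J^2kN$ steps, with initial minimum $\kappa$. Each pulse crosses $\mathcal B$ in fewer than $N$ steps. The crossings are therefore disjoint, and the run meets at most $J^2+1$ of them.

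Suppose that $\hat K\ge\kappa'$ on a subinterval of $\mathcal B$ before a crossing. Remove $L$ taps from each end of that subinterval. By (15), (18) and (26), the remaining taps stay at least $\kappa'/\Gamma$ until the next crossing. Consequently, the central $L$ taps stay at least $\kappa\Gamma^{-J^2-1}$ throughout the run.

These taps feed all the others. Put $Z_i=\sum_{r\ne i}(w_r/w_i)\hat K_r$. Minimizing $(1-u_i)^2\hat K_i+u_i^2Z_i/M$ over $u_i$ in (12) gives
$$\frac1{\hat K_i(n+1)}\le\frac1{\hat K_i(n)}+\frac M{Z_i},\qquad Z_i\ge(L-1)H^{-4}\kappa\,\Gamma^{-J^2-1}.\tag{27}$$
Summing (27) over the run shows that $\hat K_i\ge\epsilon\kappa$ for all $i$, where $1/\epsilon=3MH^4J^5k\,\Gamma^{J^2+1}$. This number does not depend on $N$, so (16) holds for large $N$. From (17),
$$R_+\le\frac1k\Big[\ln\Gamma+\frac{\ln(3MH^4J^5k\Gamma)}{J^2}\Big]+\frac{96e^3MJ^3}H.\tag{28}$$

### 4.5 Dependence on the Number of Nodes and the Dynamic Range

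All implied constants in this subsection are absolute. With $h$ as in (1), choose
$$H=(h+3)^3e^h,\qquad k=\lfloor\ln D/\ln H\rfloor-1.\tag{29}$$
Since $h\ge\ln(2M)\ge\ln2$, we have $H\ge e^4$ and $h\le\ln H\le J=O(h)$.

Suppose first that $D\ge H^2$. Then $k\ge1$, $k\ge\ln D/(3\ln H)$ and $d\le2\ln D$. Because $M\le H$ and $k\le H$, the second term in the bracket of (28) is $O(1/h)$. The last term of (28) is $O(1/\ln D)=O(1/(kh))$. Therefore
$$R_+\le\frac{\ln\Gamma+O(1/h)}k=O\Big(\frac{h\ln(2M)}d\Big).\tag{30}$$
For fixed $M$ and $D\to\infty$, this case applies, $h\to\infty$ and $k\sim\ln D/\ln\ln D$.

Suppose next that $D<H^2$. Then $d=O(h)$. Theorem 1 with $L=\lfloor N/2\rfloor$ gives $R_+\le2\ln\Gamma+96M/D=O(F(M,D))$.

Together with (10) and (11), this proves the main result.

**Theorem 2.** *For the model (4), there are absolute constants $C_1,C_2>0$ such that the long-filter worst-case speeds (7) satisfy*
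$$C_1F(M,D)\le R_-\le R_+\le C_2F(M,D)\qquad\text{for all }M\ge1,\ D\ge1.\tag{31}$$
*For fixed $M$ and $D\to\infty$,*
$$\ln\frac{4M}{1+\ln(4M)}-o(1)\le\frac{R_-\ln D}{\ln\ln D}\le\frac{R_+\ln D}{\ln\ln D}\le\ln\big(136M\ln(2M+3)\big)+o(1).\tag{32}$$

For large $M$, the constants at both ends of (32) equal $\ln M+O(\ln\ln M)$. Eq. (31) then has three regimes. The speed is of order $M/D$ for $D\le M/\ln M$. It is of order $\ln M$ from there up to any fixed power of $M$. For fixed $M$ it eventually falls like $\ln\ln D/\ln D$.

## 5 TAP-DEPENDENT STEP-SIZES

Now allow node $j$ to use a separate deterministic step-size at each tap. Recursion (4) is unchanged, but the $u_{ji}$ become free parameters. Choose $u_{ji}=K_i(n+1)/V_{ji}$, where
$$\frac1{K_i(n+1)}=\frac1{K_i(n)}+\sum_j\frac1{V_{ji}}.\tag{33}$$
Substitution confirms that (4) holds. These gains are computed from the profiles and kurtoses with $O(MN)$ operations per iteration.

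Put $Y_j=\sum_rw_{jr}K_r$ and $y_{ji}=w_{ji}K_i/Y_j$. Then
$$V_{ji}=\frac{Y_j}{w_{ji}}\big[1+(\psi_j-2)y_{ji}\big].$$
Suppose that $\max_iK_i\le2D\min_iK_i$, as is true initially. Then $y_{ji}\le2D^2/N$. For large $N$ it follows that $V_{ji}\le2DV_{jr}$ for all $i$ and $r$. By (33), the supposition then holds at the next iteration. Hence it holds at all times. Since $\sum_iy_{ji}=1$,
$$\sum_i\ln\frac{K_i(n)}{K_i(n+1)}=\sum_i\ln\Big(1+\sum_j\frac{y_{ji}}{1+(\psi_j-2)y_{ji}}\Big)=M+O(1/N).$$
The implied constant depends only on $M$, $D$ and $\psi$. The ratios of the $K_i$ are bounded, so the MSD decays at the same rate as their geometric mean.

**Theorem 3.** *In the model (4) with the tap-dependent gains (33), $R=M+O(1/N)$ for fixed $M$, $D$ and $\psi$, uniformly over all profiles.*

The loss in Theorem 2 is therefore the cost of giving all taps of a node the same step-size.

## 6 BEHAVIOR WITHOUT THE INDEPENDENCE THEORY

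This section treats (3) with true tapped-delay-line regressors and $c_j=1/M$. FC-DNLMS uses the true normalization, and a node with $X_j=0$ makes no update. The vector $P(0)$ is independent of the inputs, with $E\{P(0)P^T(0)\}=I$. The quantities $K_i$, $MSD$ and $R$ now refer to the actual algorithm.

### 6.1 FC-DNLMS with a Small Step-Size

Assume that the input distributions are symmetric. Let $A(n)=\frac1M\sum_jX_jX_j^T/\|X_j\|^2$. Then $\|A(n)\|\le1$ and $E\{A(n)\}$ is diagonal. Let $a_i$ be the time average of its $i$-th diagonal entry, and let $a=\min_ia_i$.

Fix $N$ and the profiles, and let $\xi\to0$. Use blocks whose length $B\sim\xi^{-1/2}$ is a multiple of all the periods, and put $\theta=\xi B$. The transition matrix of a block is $I-\xi\sum_nA(n)+O(\theta^2)$. All but the first $N-1$ matrices $A(n)$ are independent of the deviation at the start of the block. The exceptions contribute $O(\xi)=O(\theta^2)$. Hence one block maps
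$$K_i\ \mapsto\ (1-2\theta a_i)K_i+O(\theta^2)\,MSD.\tag{34}$$
Summing (34), the MSD is multiplied by at most $1-2\theta a+O(\theta^2)$.

For the converse, let $U$ be the sum of the $K_i$ with $a_i=a$. The other $a_i$ exceed $a$ by a fixed gap. For small $\theta$, (34) therefore preserves the inequality $MSD-U\le NU$, which holds initially. Thus $U$ is multiplied by at least $1-2\theta a-O(\theta^2)$ in each block. It follows that
$$\rho:=\lim_{\xi\to0}\frac R{2\xi}=N\min_ia_i.\tag{35}$$

Next, Jensen's inequality in the other $N-1$ samples gives
$$E\Big\{\frac{x_j^2(n-i+1)}{\|X_j\|^2}\Big\}\ge E\Big\{\frac{w_{ji}s_j^2}{1+w_{ji}s_j^2}\Big\}\ge w_{ji}\Big(1-\frac{\psi D}N\Big).$$
Let $\bar w_i$ be the average of $w_{ji}(n)$ over nodes and time. Then $a_i\ge(1-\psi D/N)\bar w_i$. By (8), $\rho\ge(1-\psi D/N)W_k/k$ for every $k$ and all profiles. Choose $k$ as in the derivation of (11).

Also $\sum_ia_i\le1=\sum_i\bar w_i$, so $\sum_{i\in\mathcal B}a_i\le\sum_{i\in\mathcal B}\bar w_i+\psi D/N$. For the profile (25), Section 4.4.1 gives $N\bar w_i\le1/k+\eta$ on $\mathcal B$. Hence $\rho\le1/k+\eta+\psi D/|\mathcal B|$. The last term vanishes as $N\to\infty$. The choice (29) makes $\eta=O(1/\ln D)$ and $k\sim\ln D/\ln\ln D$.

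**Theorem 4.** *Consider the actual FC-DNLMS algorithm with fixed $M$, equal weights and symmetric input distributions of finite kurtosis. Let $\rho_N(D)$ be the infimum of the small-step speed (35) over all profiles. As $D\to\infty$, both $\liminf_N\rho_N(D)$ and $\limsup_N\rho_N(D)$ are asymptotic to $\ln\ln D/\ln D$.*

For comparison, constant power gives $\rho\to1$ as $N\to\infty$.

### 6.2 Isolated Binary Pulses

Let $s_j(n)=\pm1$ with equal probabilities, and fix $L\ge2$. Let all nodes have power $1$ for $0\le n<L$ and power $0$ for the rest of the period $T=N+L-1$. Consider FC-DNLMS with step-size $0<\xi\le2M$, or FC-DLMS with $\mu_j=\xi/L$. The two updates coincide while the whole pulse is in the filter. Each period involves one pulse, so the transition matrices $\Phi$ of successive periods are i.i.d.

Put $\nu=\xi/(ML)$ and $\chi_s=[s_1(s),\dots,s_M(s)]^T$ for $0\le s<L$. Let $y_s(n)=P_{n+1-s}(n)$ be the deviation of the tap holding sample $s$. While the whole pulse is in the filter,
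$$y_{s+1}(n+1)=y_s(n)-\nu\chi_s^Te(n),\qquad e(n)=\sum_{s=0}^{L-1}\chi_sy_s(n).\tag{36}$$
This is a time-invariant system with input $y_0(n)$ and output $y_L(n+1)$. Let $G(z)=\sum_{l\ge0}g_lz^l$ be the generating function of its impulse response. For an impulse input, the generating functions satisfy $y_s(z)=z^s-\nu\sum_{t<s}z^{s-t}\chi_t^Te(z)$. Solving for $e(z)$ gives the rational function
$$G(z)=z^{L-1}-\nu\,\mathbf b^T(I+\nu\Lambda)^{-1}\mathbf a,\tag{37}$$
where
$$\mathbf a=\sum_sz^s\chi_s,\qquad\mathbf b=\sum_sz^{L-1-s}\chi_s,\qquad\Lambda=\sum_{t<s}z^{s-t}\chi_s\chi_t^T.$$

Tap $r$ first takes part in an update at step $r-1$, and tap $i$ last does so at step $i+L-2$. Hence $\Phi_{ir}=0$ for $i<r-L+1$. For the other entries, $\Phi_{ir}=g_{i-r+L-1}$ whenever $r\ge L$ and $i\le N-L+1$.

Now multiply $q$ such matrices, and consider an entry $(i,r)$ with $r\ge qL$ and $i\le N-qL$. Each factor lowers the index by at most $L-1$, so all intermediate indices lie in the range just described. The entry is therefore the coefficient $g^{(q)}_l$ of $z^l$, with $l=i-r+q(L-1)$, in the product $G_1\cdots G_q$ of $q$ independent copies of $G$. Each fixed $l\ge0$ occurs in $N-O(1)$ entries. Thus
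$$\liminf_{N\to\infty}\frac{MSD(qT)}{MSD(0)}\ge E\Big\{\sum_{l\ge0}(g_l^{(q)})^2\Big\}.\tag{38}$$

Let $z\in(0,1)$ be a point at which all $q$ matrices $I+\nu\Lambda$ are invertible. Then
$$\sum_l(g_l^{(q)})^2\ge(1-z^2)\,G_1^2(z)\cdots G_q^2(z).\tag{39}$$
This is trivial if the left side is infinite. Otherwise the power series converges in the unit disc to the rational function, and (39) is the Cauchy–Schwarz inequality.

The Appendix gives a deterministic $z\in(0,1)$ and an event $\Omega$, on which $I+\nu\Lambda$ is invertible, such that $E\{G^2(z)1_\Omega\}\ge C_3M^{-5}$. Independence of the pulses now yields the last result.

**Theorem 5.** *There is an absolute constant $C_3>0$ with the following property. For the above binary pulses and either actual algorithm, with any $L\ge2$ and constant $0<\xi\le2M$, there is $C'=C'(L,M,\xi)>0$ such that*
$$\liminf_{N\to\infty}\frac{MSD(qT)}{MSD(0)}\ge C'\,(C_3M^{-5})^q\qquad\text{for every }q\ge1.\tag{40}$$

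The decay exponent per period of the long-filter transient is therefore at most $5\ln M+O(1)$, however large $L$ is compared with $M$.

## 7 CONCLUSIONS

The following conclusions hold for long filters in the independence model of [1]. 1) The $M$-fold speedup for slowly varying powers does not extend to general periodic powers. Pulses with period $N$, half duty cycle and $D\ge M$ reduce it to order $\ln M$. 2) The worst-case speed is given by (1) within absolute constant factors. 3) FC-DNLMS with equal weights and a constant step-size attains this order, and no deterministic schedule of nodal step-sizes and weights improves it. 4) Tap-dependent step-sizes computed from the profiles remove the loss.

For the actual delay line, Theorem 4 establishes the dependence on $D$ for small step-sizes, and Theorem 5 establishes a logarithmic limit in $M$ for binary pulses. The full law (1) has not been proved without IT. The limits of Section 4 use a profile common to all nodes, and they do not cover step-sizes that depend on the observed data.

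## APPENDIX

**Lower bound on the second moment of $G(z)$**

Put $\sigma=\sum_{s=0}^{L-1}z^{2s}$, which takes every value in $(1,L)$ as $z$ ranges over $(0,1)$. Orthogonality of distinct products of signs gives
$$E\|\mathbf a\|^2=E\|\mathbf b\|^2=M\sigma,\qquad E\|\nu\Lambda\|_F^2\le\xi^2(\sigma-1)/L,$$
where $\|\cdot\|_F$ is the Frobenius norm. Let $\Omega$ be the event
$$\|\mathbf a\|\,\|\mathbf b\|\le1000M\sigma,\qquad\|\nu\Lambda\|_F^2\le1000\,\xi^2(\sigma-1)/L.$$
By the Cauchy–Schwarz and Markov inequalities, $\Pr(\Omega)\ge0.998$.

If $\xi\le10^{-4}$, choose $z^{L-1}=1/2$. On $\Omega$ we have $\|\nu\Lambda\|\le1/2$, and (37) gives $|G-1/2|\le2000\xi\le0.2$. The required bound follows.

If $\xi>10^{-4}$, choose $z$ so that $\sigma-1=\delta(L-1)/(M\xi^2)$ with $\delta=10^{-11}$. Then $\sigma\ge\delta L/(M\xi^2)$. On $\Omega$ we have $\|\nu\Lambda\|\le10^{-4}/\sqrt M$. With $G_0=z^{L-1}-\nu\mathbf b^T\mathbf a$, (37) gives
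$$|G-G_0|\le0.2\,\nu\sigma\sqrt M\quad\text{on }\Omega.\tag{41}$$
AM–GM gives $\sigma\ge Lz^{L-1}$. Hence
$$\operatorname{Var}(\mathbf b^T\mathbf a)=M\sum_{t<s}\big(z^{L-1-s+t}+z^{L-1+s-t}\big)^2\ge M\big(\sigma^2-Lz^{2L-2}\big)\ge M\sigma^2/2.$$

The variable $G_0$ is a polynomial of degree two in independent signs. Bonami's inequality [16, Ch. 9] states that such a polynomial satisfies $E\{G_0^4\}\le81(E\{G_0^2\})^2$. By the Paley–Zygmund inequality, $G_0^2\ge E\{G_0^2\}/2\ge\nu^2\sigma^2M/4$ with probability at least $1/324$. This event meets $\Omega$ with probability greater than $10^{-3}$. On the intersection, (41) gives
$$|G|\ge0.3\,\nu\sigma\sqrt M\ge\frac{0.3\,\delta}{\xi M^{3/2}}\ge0.15\,\delta M^{-5/2}.$$
Thus $E\{G^2(z)1_\Omega\}\ge C_3M^{-5}$ in both cases.

## REFERENCES

[1] E. Eweda, N. J. Bershad and J. C. M. Bermudez, "Stochastic analysis of the diffusion least mean square and normalized least mean square algorithms for cyclostationary white Gaussian and non-Gaussian inputs," arXiv:2108.02616, 2021.

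[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

[3] A. H. Sayed, "Diffusion adaptation over networks," arXiv:1205.4220, 2012.

[4] N. J. Bershad, E. Eweda and J. C. M. Bermudez, "Stochastic analysis of the LMS and NLMS algorithms for cyclostationary white Gaussian inputs," *IEEE Trans. Signal Process.*, vol. 62, no. 9, 2014.

[5] E. Eweda, N. J. Bershad and J. C. M. Bermudez, "Stochastic analysis of the LMS and NLMS algorithms for cyclostationary white Gaussian and non-Gaussian inputs," *IEEE Trans. Signal Process.*, vol. 66, no. 18, 2018.

[6] N. Shlezinger and K. Todros, "Performance analysis of LMS filters with non-Gaussian cyclostationary signals," arXiv:1708.00635, 2017.

[7] P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli and A. Sidford, "Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification," *J. Mach. Learn. Res.*, vol. 18, no. 223, 2018.

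[8] S. Ma, R. Bassily and M. Belkin, "The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning," *Proc. ICML*, 2018.

[9] J. D. Moorman, T. K. Tu, D. Molitor and D. Needell, "Randomized Kaczmarz with averaging," arXiv:2002.04126, 2020.

[10] F. Wang, Y. He, S. Alghunaim and K. Yuan, "On the limits of stochastic push-pull over time-varying digraphs," arXiv:2610.32422, 2026.

[11] V. J. Baston, "Some cyclic inequalities," *Proc. Edinburgh Math. Soc.*, pp. 115–118, as cited in [12].

[12] S. Sadov, "Lower bound for cyclic sums of Diananda type," arXiv:1509.01578, 2015.

[13] S. Makino, Y. Kaneda and N. Koizumi, "Exponentially weighted stepsize NLMS adaptive filter based on the statistics of a room impulse response," *IEEE Trans. Speech Audio Process.*, vol. 1, no. 1, 1993.

[14] V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*, Prentice Hall, 1995.

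[15] H. J. Butterweck, "A wave theory of long adaptive filters," *IEEE Trans. Circuits Syst. I*, vol. 48, no. 6, 2001.

[16] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
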